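\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title{Scale-free memory in multiagent reinforcement learning.\\
From uniqueness of equilibrium to global convergence for generic pairwise interaction and small memory exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boltzmann reinforcement learning with the memory kernel $t^{\gamma-1}$ is studied in the continuous time mean field approximation. For generic pairwise interaction of any number of agents, uniqueness of the Nash equilibrium is shown to be enough for the agents to learn it. Namely, suppose that the equilibrium is unique for almost every choice of the individual rewards. Then for all sufficiently small $\gamma$ and almost all such rewards, the choice probabilities converge to it from every initial condition, with error $O(t^{-\gamma})$. No zero-sum, monotone, or potential structure is assumed. The admissible range of $\gamma$ depends only on one constant of the interaction, its handicap in the sense of complementarity theory. For all individual rewards without exception, a weighted time average of the play obeys a uniform $t^{-\gamma}$ bound on its Nash gap. A non-transitive system of three agents is given in which scale-free memory leads to equilibrium, whereas perfect memory and all its bounded corrections, including optimistic ones, fail from open sets of initial conditions. The proof rests on an inequality for the relative entropy between two moments of time, summed over all time scales.
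\end{abstract}

\section{Introduction}

Models of social and economic systems commonly assume that their members play a Nash equilibrium, and the usual justification is that they have learned it. Treating learning as a dynamical system has shown how fragile this justification is. Agents who accumulate rewards and choose actions by the Boltzmann rule cycle in zero-sum games \cite{MPP} and can move chaotically in the rock-paper-scissors game \cite{SAF}. The difficulty is present even when there is only one equilibrium to find. This is seen in the examples of Shapley and Jordan \cite{Shapley,Jordan} and in the impossibility theorem of Hart and Mas-Colell \cite{HM} for uncoupled dynamics without memory, where ``uncoupled'' means that no agent uses the payoffs of the others.

The way in which agents remember may change this picture. Lubashevsky and Kanemoto \cite{LK} proposed to weight past rewards by a power law $t^{\gamma-1}$ with $0<\gamma<1$, which turns the learning equation into a fractional one. They observed that an equilibrium unstable under perfect memory, $\gamma=1$, can become linearly stable when $\gamma$ is lowered. Their simulations also showed oscillations surviving inside the region of linear stability, and suggested a second threshold below which all perturbations fade. So the basic question about the model is a global one. For which interactions does scale-free memory bring the agents to equilibrium whatever their initial opinions?

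The present paper answers this question for generic pairwise interaction and small $\gamma$, in the setting where the interaction is fixed and the individual rewards of the actions are arbitrary. An equilibrium evidently cannot attract all trajectories if another one does so too. We prove that multiplicity of equilibria is the only obstacle. \emph{If a generic pairwise interaction has a unique equilibrium for almost all individual rewards, then for all sufficiently small $\gamma$ and almost all individual rewards this equilibrium attracts every trajectory} (Theorems~\ref{th:main} and~\ref{th:unique}). The learning rule is that of \cite{LK} with unlimited memory capacity. It contains no search, restarts, or change of temperature, and it depends on the game only through the requirement that $\gamma$ be small enough.

\subsubsection*{Convergence of learning and uniqueness of equilibrium}

Apart from special classes such as potential games, global convergence theorems for regularized learning mostly rest on a variational inequality that supplies a Lyapunov function. They cover zero-sum and monotone games, games satisfying the Minty condition or a weak form of it with small defect, and harmonic games \cite{DP,Mert,DDJ,Legacci}. In general bimatrix games, optimistic learning with a smooth regularizer and a small step reaches either an approximate Nash equilibrium or a strong coarse correlated equilibrium \cite{AFPS}. The interactions treated here need not be close to monotone, and they include games in which the Minty condition fails for every weighting of the agents (Sec.~\ref{sec:ring}).

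Memory has been used for stabilization before. Exponential forgetting gives convergence to logit equilibria, which only approximate Nash equilibria \cite{GP}. Higher-order rules can make mixed equilibria locally stable \cite{SA,TS}. The work closest to our model is that of Abdelraouf, Gupta, and Shamma \cite{AGS1,AGS2} on linear filters of the rewards followed by the Boltzmann map. They prove local convergence in monotone games and global convergence in symmetric strictly monotone ones, and they find limits to local stabilization. Rules based on random search approach equilibrium in very general games \cite{FY,HM2}, by a mechanism quite different from the accumulation of rewards. For fractional equations, the convex Lyapunov method \cite{TT} establishes stability under conditions that also make the ordinary equation stable. The benefit of $\gamma<1$ appears in Matignon's linear criterion \cite{Matignon} and its local nonlinear versions \cite{Cong}.

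The algebraic side of our argument comes from complementarity theory. The link between uniqueness and signs of determinants goes back to \cite{STW,Robinson}. Sufficient matrices were introduced in \cite{CPV}, the inequality \eqref{eq:K} below was introduced by Kojima, Megiddo, Noma, and Yoshise \cite{KMNY} for centralized interior point algorithms, and V\"aliaho \cite{Val} proved the two notions equivalent (see also \cite{NV}). Heuristically, agents with small $\gamma$ follow the path of logit equilibria of McKelvey and Palfrey \cite{MP}, much as those algorithms follow the central path. Our use of time filters is related to the multipliers of Zames and Falb \cite{ZF}, and the passage from long to short scales borrows the excess decay scheme of elliptic regularity theory \cite{Giaq}. The new ingredient is the multiscale entropy estimate of Secs.~\ref{sec:two} and~\ref{sec:scales}.

\section{Agent memory and pairwise interaction}

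\subsection{Governing equation}

There are $N$ agents. The agent $a$ has a finite set $\X_a$ of $M_a$ actions. These sets are disjoint and the index $i$ runs over their union. The action $i\in\X_a$ has the value $q_i(t)$ and is chosen with the probability
\begin{equation}\label{eq:boltz}
 P_i(t)=e^{q_i(t)}\Big/\sum_{j\in\X_a}e^{q_j(t)} .
\end{equation}
For pairwise interaction the vector of mean reward rates is
\begin{equation}\label{eq:reward}
 r(P)=\rho+AP .
\end{equation}
Here $\rho$ is the vector of individual rewards and $A$ is the interaction matrix, with $A_{ij}=0$ when $i$ and $j$ belong to the same agent. All two-player games and all polymatrix games have this form. Writing $r(t)=r(P(t))$, the values evolve as
\begin{equation}\label{eq:model}
 q(t)=q(0)+\int_0^t k(t-s)\,r(s)\,ds,\qquad k(t)=\frac{t^{\gamma-1}}{\Gamma(\gamma)},\qquad 0<\gamma<1 .
\end{equation}
Equivalently, the Caputo derivative ${}^C\!D^\gamma q$ equals $r$. This is the mean field equation of \cite{LK} with infinite memory capacity. The inverse temperature and the microscopic time scale have been absorbed into $\rho$ and $A$.

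We set $q(t)=q(0)$ for $t<0$ and define
\[
 z_i(t)=-\ln P_i(t)\ge0,\qquad D=\sum_a\max_{i\in\X_a}z_i(0)\ \ge\ \sum_a\ln M_a .
\]
Equality holds for agents with no initial preference. By Appendix~\ref{app:reg}, equation \eqref{eq:model} has a unique global solution, which satisfies
\begin{equation}\label{eq:reg}
 |q(t)-q(s)|\le C|t-s|^\gamma,\qquad |\dot q(t)|\le C(1+t^{\gamma-1}),
\end{equation}
and, for almost every $t>0$,
\begin{equation}\label{eq:march}
 r(t)=\int_0^\infty[q(t)-q(t-x)]\,\nu(x)\,dx,\qquad \nu(x)=\frac{\gamma\,x^{-1-\gamma}}{\Gamma(1-\gamma)} .
\end{equation}

\subsection{Pairwise agent interaction}

A profile $P$ is a Nash equilibrium when its gap
\[
 \Gap(P)=\sum_a\max_{i\in\X_a}r_i(P)-P\cdot r(P)
\]
vanishes. Let $\T$ be the space of vectors whose sum over every $\X_a$ is zero. Its orthogonal complement $\T^\perp$ consists of the vectors that are constant on every $\X_a$. Adding such a vector to $r$ changes neither the gap nor the learning of $P$.

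A \emph{support} is a set $S$ containing at least one action of each agent. Let $\T_S$ consist of the vectors of $\T$ that vanish outside $S$, let $\Pi_S$ be the orthogonal projection onto $\T_S$, and put
\[
 \Delta_S=\det\big(-\Pi_SA|_{\T_S}\big),
\]
with $\Delta_S=1$ if $\T_S=\{0\}$. An equilibrium with support $S$ is \emph{regular} if every unused action is strictly worse than the used actions of the same agent and $\Delta_S\neq0$. For any $A$ and almost every $\rho$, all equilibria are regular (Appendix~\ref{app:unique}).

Put $n_a=|S\cap\X_a|-1$, and call $S$ \emph{balanced} if $n_a\le\sum_{b\ne a}n_b$ for all $a$. Since the diagonal blocks of $A$ vanish, $\Delta_S=0$ for unbalanced $S$. We call $A$ \emph{generic} if $\Delta_S\ne0$ for all balanced $S$. Such matrices form an open set of full measure. Indeed, $\Pi_SA|_{\T_S}$ can be any matrix with zero diagonal blocks of sizes $n_a$, and for balanced $S$ the cyclic shift by $\max_an_a$ places is a nonsingular matrix of this kind.

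Write $x_\pm=\max(\pm x,0)$. We say that $A$ is \emph{sufficient with constant} $K\ge1$ if
\begin{equation}\label{eq:K}
 \sum_i(u_iv_i)_+\le K\sum_i(u_iv_i)_-\qquad\text{for all } u\in\T,\quad v\in Au+\T^\perp .
\end{equation}
This is the $P_*(\kappa)$ condition of \cite{KMNY} with $K=1+4\kappa$; the least admissible $\kappa$ is known as the handicap. The condition is invariant under multiplication of $A$ by a positive number, so it does not involve the temperature. The case $K=1$ is that of monotone games, $u\cdot Au\le0$, which include zero-sum polymatrix games.

We will use \eqref{eq:K} in the following form:
\begin{equation}\label{eq:XY}
 u_iv_i=X_i-Y_i\ \text{ with }X_i,Y_i\ge0\qquad\Longrightarrow\qquad\sum_iX_i\le K\sum_iY_i .
\end{equation}
It holds because $\sum_iu_iv_i\le(K-1)\sum_i(u_iv_i)_-\le(K-1)\sum_iY_i$.

\subsection{Results}

Introduce the weighted time average
\[
 \bar P(T)=\frac{1+\gamma}{T}\int_0^T\Big(1-\frac tT\Big)^{\gamma}P(t)\,dt .
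\]

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $A$ be sufficient with constant $K$ and let
\begin{equation}\label{eq:gamma}
 0<\gamma\le\frac{c_0}{K\ln 2K}.
\end{equation}
Then for every $\rho$ and every $q(0)$ the solution of \eqref{eq:boltz}--\eqref{eq:model} behaves as follows.
\begin{itemize}
\item[(a)] For all $T>0$, $\ \Gap(\bar P(T))\le C_0K^3D\,T^{-\gamma}$.
\item[(b)] If the game has a regular equilibrium $P^*$, as it does for almost every $\rho$, then $P^*$ is its only equilibrium and
\[
 |P(t)-P^*|=O(t^{-\gamma})\qquad\text{as }t\to\infty .
\]
The probabilities of unused actions are $O(e^{-ct^\gamma})$. The constants here depend on the game, on $\gamma$, and on $q(0)$. The error is not $o(t^{-\gamma})$ unless the initial probabilities of every agent are proportional to $P^*$ on the support of $P^*$.
\end{itemize}
\end{theorem}

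\begin{theorem}\label{th:unique}
For a generic interaction $A$ the following statements are equivalent.
\begin{itemize}
\item[(i)] The Nash equilibrium is unique for almost every $\rho$.
\item[(ii)] $\Delta_S>0$ for all balanced supports $S$.
\item[(iii)] $A$ is sufficient with some constant $K$.
\item[(iv)] There is $\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$ and all $\rho$, every regular equilibrium attracts all trajectories.
\end{itemize}
\end{theorem}

Theorem~\ref{th:main} is proved in the next section and Theorem~\ref{th:unique} in Appendix~\ref{app:unique}. Condition (ii) is open. For a generic two-player zero-sum interaction each balanced $\Delta_S$ is a nonzero square, so (ii) holds in the whole connected component of generic general-sum interactions containing it. The proof of Theorem~\ref{th:main} does not use the vanishing of the diagonal blocks of $A$, so it applies also to populations with self-interaction.

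\section{Global stability analysis}

Throughout this section \eqref{eq:K} and \eqref{eq:gamma} hold, and $c_0$ is small enough that $\gamma\le1/4$. In Secs.~\ref{sec:two}--\ref{sec:avg} the letters $c$ and $C$ denote positive absolute constants.

\subsection{Relative entropy between two moments of time}\label{sec:two}

Let $\varkappa(p,p')=p\ln(p/p')-p+p'\ge0$ and put
\begin{equation}\label{eq:d}
 d_i(t,s)=\varkappa(P_i(t),P_i(s))=P_i(t)[z_i(s)-z_i(t)]-P_i(t)+P_i(s).
\end{equation}
The sum $d(t,s)=\sum_id_i(t,s)=P(t)\cdot[z(s)-z(t)]$ is the total Kullback--Leibler divergence of $P(t)$ from $P(s)$.

For a compactly supported function $\phi$ of bounded variation define
\[
 \mathcal D\phi(s)=\int_0^\infty[\phi(s)-\phi(s+x)]\,\nu(x)\,dx,\qquad s\in\mathbb R .
\]
The $L^1$ norm of $\phi-\phi(\cdot+x)$ is $O(\min(x,1))$. So $\mathcal D\phi$ is integrable and has zero integral. It also vanishes to the right of the support of $\phi$. If $\phi$ is supported in $[0,\infty)$, then \eqref{eq:march} and Fubini's theorem give
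\begin{equation}\label{eq:weak}
 \int\phi(t)\,r(t)\,dt=\int\mathcal D\phi(s)\,q(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:two}
Let $\phi$ have bounded variation, compact support in $[0,\infty)$, and zero integral. Then
\begin{equation}\label{eq:two}
 \iint[\phi(t)\,\mathcal D\phi(s)]_-\,d(t,s)\,dt\,ds\ \le\ K\iint[\phi(t)\,\mathcal D\phi(s)]_+\,d(t,s)\,dt\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=\int\phi P$ and $v=-\int(\mathcal D\phi)\,z$. Then $u\in\T$. Since $q(s)+z(s)\in\T^\perp$, equality \eqref{eq:weak} gives $v\in Au+\T^\perp$. Both $\phi$ and $\mathcal D\phi$ have zero integral, so the terms of \eqref{eq:d} depending on only one time drop out, and
\[
 u_iv_i=-\iint\phi(t)\,\mathcal D\phi(s)\,d_i(t,s)\,dt\,ds .
\]
Split the kernel into its negative and positive parts and apply \eqref{eq:XY}, using $d_i\ge0$.
\end{proof}

The game enters \eqref{eq:two} only through $K$. The inequality also keeps its form when the origin of time is moved forward or the unit of time is changed, because a dilation multiplies $\mathcal D$ by a positive number. This is where the absence of a memory scale is used.

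\subsection{Summation over time scales}\label{sec:scales}

For small $\gamma$ and a narrow bump $\phi$, the function $\mathcal D\phi$ is nearly proportional to $\phi$. When $\phi$ is the difference of two bumps, \eqref{eq:two} therefore bounds the divergence between the bumps by the divergence within them, up to small errors. Variation on any time scale thus requires comparable variation on a much shorter one, which a regular solution cannot supply indefinitely. The next lemma makes this precise.

\begin{lemma}\label{lem:scales}
Measure time from any origin $t_0\ge0$ in any unit $H>0$. Suppose that in these variables $d(t,s)\le g(t)+g(s)$ for $s<0<t$, where $g\ge0$. Then, with
\[
 W(t,s)=|t-s|^{-3/2}\,\big(1+\max(t,s)\big)^{-2},
\]
we have
\begin{equation}\label{eq:scales}
 \mathcal E:=\int_0^\infty\!\!\int_0^\infty W(t,s)\,d(t,s)\,dt\,ds\ \le\ CK^3\int_{-\infty}^{\infty}\frac{g(t)\,dt}{|t|^{1/2}(1+|t|)} .
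\end{equation}
\end{lemma}

\begin{proof}
By Appendix~\ref{app:reg}, $\mathcal E$ is finite.

\emph{Test functions.} Let $\chi(t)=(1-|t|)_+$ and fix $0<\eta\le1/4$. For $0<\sigma<\tau$ put $h=\tau-\sigma$ and $\ell=\eta h$. Let $\chi_\sigma$ be the function $\chi((t-\sigma)/\ell)$, cut off to $t\ge0$ and normalized to unit integral. The normalizing divisor lies between $\ell/2$ and $\ell$. Define $\chi_\tau$ in the same way. The two bumps have disjoint supports. Put
\[
 \phi=\chi_\tau-\chi_\sigma,\qquad\Psi=\ell^\gamma\mathcal D\phi,\qquad e=\Psi-\phi .
\]
Direct integration gives
\[
 \mathcal D\chi(s)=\frac{(1-s)_+^{1-\gamma}-2(-s)_+^{1-\gamma}+(-1-s)_+^{1-\gamma}}{\Gamma(2-\gamma)} .
\]
This formula for $s\ge-2$, and the bound $|\mathcal D\chi(s)|\le\nu(|s|-1)$ for $s<-2$, show that $|\mathcal D\chi(s)-\chi(s)|\le C\gamma/(1+|s|)$. The cut-off does not affect $\mathcal D\phi(s)$ for $s>0$. We obtain the first of the estimates
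\begin{align}
 |e(s)|&\le\frac{C\gamma}{\ell+|s-\sigma|}+\frac{C\gamma}{\ell+|s-\tau|} &&\text{for } s>0,\label{eq:e1}\\
 |\Psi(s)|&\le C\gamma h\,(\sigma-s)^{-2} &&\text{for } s<\sigma-h,\label{eq:e2}\\
 |\Psi(s)|&\le 2\ell^{\gamma-1}|s|^{-\gamma} &&\text{for } s<0.\label{eq:e3}
\end{align}
In the other two cases $\Psi(s)=-\ell^\gamma\int\phi(t)\nu(t-s)\,dt$. Estimate \eqref{eq:e2} follows by subtracting $\nu(\sigma-s)$ under the integral, and \eqref{eq:e3} follows from $|\phi|\le2/\ell$. For $s>\tau+\ell$ both $\Psi$ and $e$ vanish.

Lemma~\ref{lem:two} now yields
\begin{multline}\label{eq:four}
 \iint[\chi_\sigma(t)\chi_\tau(s)+\chi_\tau(t)\chi_\sigma(s)]\,d
 \ \le\ K\iint[\chi_\sigma(t)\chi_\sigma(s)+\chi_\tau(t)\chi_\tau(s)]\,d\\
 +2K\iint_{s>0}|\phi(t)|\,|e(s)|\,d\ +\ K\iint_{s<0}|\phi(t)|\,|\Psi(s)|\,d .
\end{multline}
We integrate this inequality against $W(\sigma,\tau)\,d\sigma\,d\tau$ over $0<\sigma<\tau$, and estimate the resulting coefficient of $d(t,s)$ in each of the four integrals. Write $x=|t-s|$.

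\emph{Left-hand side.} By symmetry let $0<s<t$. Keep only $\sigma\in[s,s+\eta x/4]$ and $\tau\in[t,t+\eta x/4]$. There $x/2\le h\le2x$, both $\chi_\sigma(s)$ and $\chi_\tau(t)$ are at least $1/(4\eta x)$, and $W(\sigma,\tau)\ge cW(t,s)$. This square has area $(\eta x/4)^2$. So the coefficient is at least $cW(t,s)$.

\emph{Right-hand side.} In all three terms $t,s\le\tau+\ell\le2\tau$, whence
\[
 W(\sigma,\tau)\le4w\,h^{-3/2},\qquad w=(1+\max(t,s))^{-2}.
\]
As variables of integration take $h$ and the center of the bump containing $t$. For fixed $h$, the integral over this center of the value of the bump at $t$ is at most $2$. It remains to bound the factor depending on $s$ and to integrate over $h$.

In the first term this factor is at most $2/\ell$, and it vanishes unless $x\le2\ell$. The coefficient is at most
\[
 Cw\int_{x/(2\eta)}^\infty\frac{dh}{\eta h^{5/2}}\le C\eta^{1/2}\,W(t,s).
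\]

In the second term let first $h<x/4$. Then either $s>\tau+\ell$, or $s<\sigma-h$ and $\sigma-s\ge x/2$. So $|e(s)|=|\Psi(s)|\le C\gamma h/x^2$ by \eqref{eq:e2}. For $h\ge x/4$ use \eqref{eq:e1}. The point $t$ is within $\ell$ of one center, and its distance to the other differs from $h$ by at most $\ell$. Hence the two denominators are at least $(\ell+x)/2$ and $(\ell+|x-h|)/2$. The coefficient is at most
\[
 C\gamma w\left[\int_0^{x/4}\frac{dh}{h^{1/2}x^2}
 +\int_{x/4}^\infty\Big(\frac1x+\frac1{\eta h+|x-h|}\Big)\frac{dh}{h^{3/2}}\right]
 \le C\gamma\ln(1/\eta)\,W(t,s).
\]

In the third term use \eqref{eq:e2} for $h<x/4$ and \eqref{eq:e3} for $h\ge x/4$. Since $x\ge|s|$ and $\gamma\le1/4$, the coefficient is at most
\[
 \frac C\eta\,w\,x^{-3/2}\Big(\frac x{|s|}\Big)^\gamma\le\frac C\eta\,(1+t)^{-2}(t+|s|)^{-5/4}|s|^{-1/4}.
\]
The integral of the last expression over $s<0$ is at most $C\eta^{-1}t^{-1/2}(1+t)^{-2}$. Its integral over $t>0$ is at most $C\eta^{-1}|s|^{-1/2}(1+|s|)^{-1}$.

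\emph{Absorption.} Collecting the estimates and using $d(t,s)\le g(t)+g(s)$ in the third term, we get
\[
 c\,\mathcal E\le CK\big[\eta^{1/2}+\gamma\ln(1/\eta)\big]\mathcal E
 +\frac{CK}\eta\int\frac{g(t)\,dt}{|t|^{1/2}(1+|t|)} .
\]
Take $\eta=c_1K^{-2}$ with a small absolute constant $c_1$, and then choose $c_0$ in \eqref{eq:gamma} small. The first term on the right becomes at most $c\,\mathcal E/2$. As $\mathcal E$ is finite, \eqref{eq:scales} follows.
\end{proof}

\subsection{Averaged play}\label{sec:avg}

Apply Lemma~\ref{lem:scales} with $t_0=0$ and $H=T$. For $s<0$ we have $d(t,s)\le P(t)\cdot z(0)\le D$, so $g=D/2$ is admissible. Since $W\ge1/4$ on the unit square,
\[
 \frac1{T^2}\int_0^T\!\!\int_0^Td(t,s)\,dt\,ds\le CK^3D .
\]
Let $\bar z=T^{-1}\int_0^Tz$ and $\bar P=\bar P(T)$. The entropy $P(t)\cdot z(t)$ is at most $D$, so $P(t)\cdot z(s)\le d(t,s)+D$. Therefore
\begin{equation}\label{eq:compl}
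 \bar P\cdot\bar z\le CK^3D .
\end{equation}
Integration of \eqref{eq:model} gives
\begin{equation}\label{eq:int}
 \frac1T\int_0^Tq(t)\,dt=q(0)+\lambda\,r(\bar P),\qquad\lambda=\frac{T^\gamma}{\Gamma(2+\gamma)} .
\end{equation}
Thus $\lambda r(\bar P)\in z(0)-\bar z+\T^\perp$. As $z\ge0$, it follows that $\lambda\Gap(\bar P)\le D+\bar P\cdot\bar z$. Together with \eqref{eq:compl} this proves part (a) of Theorem~\ref{th:main}.

We need one more consequence. Let $P^*$ be an equilibrium, and let $\mu_i\ge0$ be the amount by which $r_i(P^*)$ falls short of the best reward of the same agent, so that $P_i^*\mu_i=0$. Take $u=\bar P-P^*$. The vector $v=z(0)-\bar z+\lambda\mu$ belongs to $\lambda Au+\T^\perp$, and
\[
 u_iv_i=\big[\bar P_i(z_i(0)+\lambda\mu_i)+P_i^*\bar z_i\big]-\big[\bar P_i\bar z_i+P_i^*z_i(0)\big].
\]
By \eqref{eq:XY} and \eqref{eq:compl},
\begin{equation}\label{eq:mean}
 \frac1T\int_0^TP^*\cdot z(t)\,dt\le CK^4D\qquad\text{for all }T>0 .
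\end{equation}

\subsection{Exclusion of rare bursts}

Bounds on averages leave open the possibility of increasingly rare excursions from equilibrium. We now exclude them. Let $P^*$ be a regular equilibrium with support $S$. From here on constants may depend on the game, $\gamma$, and $q(0)$.

\emph{Uniqueness.} Let $P'$ be an equilibrium with shortfalls $\mu'$. For $u=P'-P^*$ and $v=\mu-\mu'\in Au+\T^\perp$ we have $u_iv_i=P'_i\mu_i+P^*_i\mu'_i\ge0$. By \eqref{eq:K} all these products vanish. So $u\in\T_S$ and $\Pi_SAu=0$, which gives $u=0$. Part (a) and compactness now imply $\bar P(T)\to P^*$.

\emph{Unused actions.} By \eqref{eq:reg} the functions $s\mapsto T^{-\gamma}[q(Ts)-q(0)]$ are bounded and equicontinuous on $[0,1]$. By \eqref{eq:int} their primitives converge to $s^{1+\gamma}r(P^*)/\Gamma(2+\gamma)$. Hence they converge uniformly, and $T^{-\gamma}q(T)\to r(P^*)/\Gamma(1+\gamma)$. Unused actions are strictly worse, so
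\begin{equation}\label{eq:unused}
 P_i(t)\le Ce^{-ct^\gamma}\qquad\text{for } i\notin S,\ t\ge0 .
\end{equation}

\emph{Used actions.} Put $\xi_i=\ln(P_i/P_i^*)$ for $i\in S$ and $\xi_i=0$ otherwise, and let
\[
 f(t)=(P(t)-P^*)\cdot\xi(t)=\sum_{i\in S}\big[\varkappa(P_i,P_i^*)+\varkappa(P_i^*,P_i)\big].
\]
The $\xi_i$ are bounded above. So $f$ is comparable with $\sum_i\min(\xi_i^2,|\xi_i|)$, and $|P_i-P_i^*|\le C\min(1,|\xi_i|)$ for $i\in S$. For such $i$,
\[
 d_i(t,s)=\varkappa(P_i(t),P_i^*)+\varkappa(P_i^*,P_i(s))-(P_i(t)-P_i^*)\,\xi_i(s)\le C[f(t)+f(s)] .
\]
For $i\notin S$, $s<t$, and $t>0$ we have $d_i(t,s)\le C(1+t^\gamma)P_i(t)+P_i(s)$. In view of \eqref{eq:unused}, Lemma~\ref{lem:scales} applies at every origin with the function given in the original time by
\begin{equation}\label{eq:g}
 g(t)=C\big[f(t)+(1+t_+)^{-1}\big].
\end{equation}

For a time $t_1$ define
\[
 F(H)=\frac1{2H}\int_{t_1-H}^{t_1+H}f(t)\,dt,\qquad
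 G(H)=\sum_{n\ge0}2^{-n\gamma}F(2^nH)+\Big(\frac H{t_1}\Big)^{1/2}.
\]
Dyadic decomposition shows that
\begin{equation}\label{eq:Om}
 \int\Omega f\le C\,G(H),\qquad\text{where }\ \Omega(t)=H^{-1}\big(1+|t-t_1|/H\big)^{-1-\gamma}.
\end{equation}

\begin{lemma}\label{lem:decay}
For all $R,\varepsilon>0$ there is $H_0\ge1$, independent of $t_1$, such that the conditions $H_0\le H\le t_1/8$ and $G(H)\le R$ imply $F(H)\le\varepsilon\,G(H)$.
\end{lemma}

\begin{proof}
Write $G=G(H)$ and $I=[t_1-2H,t_1+2H]$. Apply Lemma~\ref{lem:scales} with the unit $H$, and average over the origins $t_0\in[t_1-4H,t_1-3H]$. The averaged weight of $g$ is at most $CH^{-1}(1+|t-t_1|/H)^{-3/2}$. The first term of \eqref{eq:g} is controlled by \eqref{eq:Om}. The second contributes at most $C(H/t_1)^{1/2}$, as is seen by splitting the integral at $t_1/2$. Thus
\begin{equation}\label{eq:local}
 H^{-1/2}\int_I\int_I|t-s|^{-3/2}\,d(t,s)\,dt\,ds\le CG .
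\end{equation}

Fix $0<\delta\le1/2$. For $|\sigma-t_1|\le3H/2$ let $\chi_\sigma$ now be the normalized bump with center $\sigma$ and half-width $\delta H$, and let $\langle\cdot\rangle_\sigma$ be the average with this weight. By \eqref{eq:d},
\begin{equation}\label{eq:cov}
 \langle f\rangle_\sigma=\sum_{i\in S}\iint\chi_\sigma(t)\chi_\sigma(s)\,d_i(t,s)\,dt\,ds
 +\langle P-P^*\rangle_\sigma\cdot\langle\xi\rangle_\sigma .
\end{equation}
Integrate over $\sigma$ and divide by $2H$. The left-hand side becomes at least $F(H)$. The integral $\int\chi_\sigma(t)\chi_\sigma(s)\,d\sigma$ is at most $1/(\delta H)$ and vanishes for $|t-s|>2\delta H$, so it is at most $C(\delta H)^{1/2}|t-s|^{-3/2}$. By \eqref{eq:local} the first term on the right contributes at most $C\delta^{1/2}G$.

For the second term note that $|\xi|\le C(\sqrt f+f)$. The Cauchy--Schwarz inequality, \eqref{eq:Om}, and $G\le R$ give $\int\Omega|\xi|\le C_R\sqrt G$. Besides, $\chi_\sigma\le C_\delta\Omega$ and $|\mathcal D\chi_\sigma|\le C_\delta H^{-\gamma}\Omega$. In particular $|\langle\xi\rangle_\sigma|\le C_{\delta,R}\sqrt G$. Since $\Pi_Sr(P^*)=0$, equality \eqref{eq:weak} gives
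\[
 \Pi_SA\,\langle P-P^*\rangle_\sigma=\Pi_S\int(\mathcal D\chi_\sigma)\,\xi .
\]
By \eqref{eq:unused} the vector $\langle P-P^*\rangle_\sigma$ lies within $C/t_1$ of $\T_S$, and $\Pi_SA$ is invertible on $\T_S$. As $1/t_1\le H^{-\gamma}\sqrt G$, we obtain $|\langle P-P^*\rangle_\sigma|\le C_{\delta,R}H^{-\gamma}\sqrt G$. Altogether
\[
 F(H)\le\big(C\delta^{1/2}+C_{\delta,R}H^{-\gamma}\big)\,G .
\]
Choose first $\delta$ and then $H_0$.
\end{proof}

We now descend through the scales $H_j=2^{-j}t_1$, $j\in\mathbb Z$. Since $f\le C(1+P^*\cdot z)$ and $f$ is constant for $t<0$, estimate \eqref{eq:mean} bounds $F(H)$ for $H\ge t_1/4$ uniformly in $t_1$. So there is $R_1\ge1$, independent of $t_1$, such that
\begin{equation}\label{eq:ind}
 F(H_j)\le R_12^{-j\gamma/2}
\end{equation}
for all $j\le2$. Put $C_1=1+4\sum_{n\ge0}2^{-n\gamma/2}$, and take $H_0$ from Lemma~\ref{lem:decay} with $R=C_1R_1$ and $\varepsilon=1/C_1$.

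Let $j\ge3$ and $H_j\ge H_0$, and assume \eqref{eq:ind} for all smaller indices. Then $F(H_j)\le2F(H_{j-1})\le4R_12^{-j\gamma/2}$, and therefore $G(H_j)\le C_1R_12^{-j\gamma/2}$. Lemma~\ref{lem:decay} gives \eqref{eq:ind} for $j$. For large $t_1$ the induction reaches a scale in $[H_0,2H_0)$, so
\[
 \int_{t_1-1}^{t_1+1}f(t)\,dt\le Ct_1^{-\gamma/2}.
\]
The function $f$ is uniformly continuous by \eqref{eq:reg}. Hence $f(t)\to0$ and $P(t)\to P^*$.

\subsection{Power-law relaxation}

Put $y=\Pi_S\xi$ and define $(\mathcal Hy)_i=P_i^*\big(y_i-\sum_{j\in\X_a}P_j^*y_j\big)$ for $i\in\X_a$. The map $\mathcal H$ is invertible on $\T_S$, and so is $J=\Pi_SA\mathcal H$. By \eqref{eq:model} and \eqref{eq:unused},
\begin{equation}\label{eq:lin}
 y-y(0)=k*\Pi_SA(P-P^*)=k*(Jy+\omega),\qquad|\omega(t)|\le C|y(t)|^2+Ce^{-ct^\gamma},
\end{equation}
where $*$ is convolution on $[0,t]$.

Let $J\zeta=\Lambda\zeta$ with $\zeta\ne0$ and $\arg\Lambda=\vartheta\in(-\pi,\pi]$. For $u=\mathcal H\zeta$ there is a vector $v$ in the complexification of $Au+\T^\perp$ with $v_i=\Lambda u_i/P_i^*$ on $S$. Apply \eqref{eq:K} to the real parts of $e^{\mathrm i\varphi}u$ and $e^{\mathrm i\varphi}v$ and integrate over $\varphi$. This gives the middle inequality in
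\[
 \pi\cos\vartheta\le\int_0^{2\pi}[\cos\varphi\cos(\varphi+\vartheta)]_+\,d\varphi
 \le K\int_0^{2\pi}[\cos\varphi\cos(\varphi+\vartheta)]_-\,d\varphi\le2K|\vartheta|^3 .
\]
For small $c_0$ it follows that $|\vartheta|>\gamma\pi/2$.

In closed subsectors of $|\arg\Lambda|>\gamma\pi/2$ the Mittag-Leffler functions satisfy $E_\gamma(\Lambda)=O(|\Lambda|^{-1})$ and $E_{\gamma,\gamma}(\Lambda)=O(|\Lambda|^{-2})$ at infinity \cite{Kilbas}. Cauchy's formula transfers these bounds to the matrix argument $Jt^\gamma$. Variation of constants in \eqref{eq:lin} gives $y=E_\gamma(Jt^\gamma)y(0)+\mathcal R*\omega$, where $\mathcal R(t)=t^{\gamma-1}E_{\gamma,\gamma}(Jt^\gamma)$ and
\[
 \|E_\gamma(Jt^\gamma)\|\le C(1+t)^{-\gamma},\qquad\|\mathcal R(t)\|\le C\min(t^{\gamma-1},t^{-\gamma-1}).
\]
Splitting the convolution at $t/2$ shows that it is bounded, uniformly in $T$, in the norm $\|y\|_T=\sup_{0\le t\le T}(1+t)^\gamma|y(t)|$. Since $y\to0$, for any $\varepsilon>0$ we have $|\omega|\le\varepsilon|y|+C_\varepsilon(1+t)^{-\gamma}$. So $\|y\|_T\le C\varepsilon\|y\|_T+C'_\varepsilon$. For small $\varepsilon$ this gives $y=O(t^{-\gamma})$, and hence $P-P^*=O(t^{-\gamma})$.

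Finally, if $P-P^*=o(t^{-\gamma})$, then the convolution in \eqref{eq:lin} tends to zero, and so $y(0)=0$. This is the exceptional case in the statement. Theorem~\ref{th:main} is proved. \qed

\section{Non-transitive ring model}\label{sec:ring}

\subsection{Model}

Place an odd number $N\ge3$ of agents on a ring and give each of them two actions $\pm$. Put $m_a=P_{a+}-P_{a-}$ and
\begin{equation}\label{eq:ring}
 r_{a\pm}=\pm h_a,\qquad h_a=(1-\epsilon)m_{a-1}-(1+\epsilon)m_{a+1},\qquad0<\epsilon<1 .
\end{equation}
Each agent wants to imitate one neighbor and, more strongly, to differ from the other. For $N=3$ this family joins a zero-sum game ($\epsilon=0$) to Jordan's game ($\epsilon=1$).

The interaction is sufficient. By Lemma~\ref{lem:val} of Appendix~\ref{app:unique} it is enough to show, for $m\in\mathbb R^N$, that $m_ah_a\ge0$ for all $a$ forces $m_ah_a=0$ for all $a$. Indeed, $m_ah_a$ is the sum of the two products $u_iv_i$ of the agent $a$, and transposition merely reverses the ring. With $p_a=m_am_{a+1}$ the inequalities read $(1+\epsilon)p_a\le(1-\epsilon)p_{a-1}$. Going around the ring gives $p_a\le0$. If one $p_a$ is negative, then all are. This is impossible for odd $N$ because $\prod_ap_a=\prod_am_a^2$. So all $p_a$ vanish.

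For $N=3$ the interaction is also generic. The determinants for two and three mixing agents are $4(1-\epsilon^2)$ and $16\epsilon(3+\epsilon^2)$. On the other hand, the weighted Minty condition at the equilibrium $m=0$ would require $\sum_aw_am_ah_a\le0$ for all $m$, with some weights $w_a>0$. It fails, since each $m_ah_a$ has the mean $2\epsilon/3$ over the six pure profiles in which the agents do not all agree.

\subsection{Linear stability analysis}

For $y_a=(q_{a+}-q_{a-})/2$ we have $m_a=\tanh y_a$ and ${}^C\!D^\gamma y=h$. The eigenvalues at $y=0$ are $-2\epsilon\cos\theta-2\mathrm i\sin\theta$ with $\theta=2\pi n/N$. None is zero, so the equilibrium is regular. By Theorem~\ref{th:main} it attracts all trajectories when $\gamma$ is small. By the criterion of \cite{Matignon} it is linearly unstable when
\[
 \gamma>\frac2\pi\arctan\frac{\tan(\pi/N)}{\epsilon}.
\]
For $N=3$ the critical eigenvalues are $\epsilon\pm\mathrm i\sqrt3$, and the threshold coincides with the one found in \cite{LK} for rock-paper-scissors. It tends to zero as $N\to\infty$. Thus no single memory exponent gives even linear stability for all sufficient interactions.

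\subsection{Other memory models}

An integrable memory kernel keeps the values $q_i$ bounded, so it cannot lead to an equilibrium with an unused action. At the other extreme is perfect memory with a bounded correction. This class contains the replicator dynamics, optimistic learning with an added multiple of the current reward, and the dynamics of \cite{AGS1,AGS2} formed by an integrator and a stable filter. None of these rules converges globally in the ring.

\begin{proposition}
Let $N=3$ in \eqref{eq:ring} and let $B\ge0$. There is a nonempty open set of initial values $y(0)$ such that, for every solution of
\[
 \dot y_a=h_a,\qquad m_a=\tanh\big(y_a+e_a(t)\big),\qquad|e_a(t)|\le B,
\]
starting in it, neither $m(t)$ nor $t^{-1}\int_0^tm$ tends to the equilibrium $0$.
\end{proposition}

\begin{proof}
We construct a growing cycle of the type studied in \cite{GH}. Given a small $\delta\in(0,\epsilon/2)$, choose $L$ such that $|m_a-\operatorname{sign}y_a|\le\delta$ whenever $|y_a|\ge L$. Let $R$ be much larger than $L$ and start from
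\begin{equation}\label{eq:stage}
 y=(y_1,b,-c),\qquad|y_1|\le L,\quad b\ge(1-\epsilon/4)R,\quad c\ge R .
\end{equation}
While $y_2\ge L$ and $y_3\le-L$ we have $|\dot y_1+2|\le2\delta$. So $y_1$ reaches $-L$ within time $2L$, during which the other coordinates change by at most $4L$. After that each component of $\dot y$ is within $2\delta$ of that of $(-2,2\epsilon,2)$, until $y_3=-L$. At this moment $y=(-b',c',-L)$. Up to errors $O(\delta c+L)$, the elapsed time is $c/2$, and
\[
 b'=c,\qquad c'=b+\epsilon c .
\]
Choose $\delta$ and then $R$ so that these errors are below $\epsilon c/8$. The symmetry $y\mapsto-(y_3,y_1,y_2)$ takes the new state to $(L,b',-c')$, which again satisfies \eqref{eq:stage}. Hence the stages repeat forever. Each lasts between $c/4$ and $c$, and increases $b+c$ by at least $3\epsilon c/4$. Therefore $y(t)/t\not\to0$. Since $y(t)-y(0)=\int_0^th$ and $h$ is linear in $m$, the claim follows.
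\end{proof}

\section{Conclusion}

For generic pairwise interaction, a static property of the game has been shown to be equivalent to a global property of learning. The equilibrium is unique for almost all individual rewards exactly when scale-free memory with a small exponent makes every regular equilibrium globally attracting. The restriction on the exponent involves only the constant $K$, and is independent of the temperature, the individual rewards, and the initial opinions. The ring model shows that the conclusion can fail for perfect memory with any bounded correction.

Several questions remain open. Condition \eqref{eq:gamma} is sufficient, and we have not determined the exact boundary of global stability. For the exceptional rewards admitting no regular equilibrium, only the averaged play is controlled. Non-generic interactions that have unique equilibria but violate \eqref{eq:K}, such as the endpoint $\epsilon=1$ of the ring, are not covered. The two agent rock-paper-scissors interaction of \cite{LK} with $\epsilon\ne0$ lies on the other side of the criterion. It has $\Delta_S=-\epsilon^2$ when both agents mix the same two actions, so suitable individual rewards give it several equilibria. Finally, all the results concern the mean field equation; fluctuations due to the sampling of actions require a separate analysis.

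\appendix

\section{Uniqueness of equilibrium and sufficient interactions}\label{app:unique}

\subsubsection*{Counting the equilibria}

Let $\pi$ be the Euclidean projection onto the set of profiles, and consider the normal map \cite{Robinson}
\[
 \Theta(y)=y-\pi(y)-A\pi(y).
\]
The relations $P=\pi(y)$ and $y=P+r(P)$ give a bijection between the solutions of $\Theta(y)=\rho$ and the equilibria. For a support $S$, consider the points $y$ such that $\pi(y)$ has support $S$ and, for each agent, $y-\pi(y)$ is strictly smaller outside $S$ than on $S$. They form a nonempty open polyhedral cell, and the closures of these cells cover the space. On the cell, $\Theta$ is affine with derivative $1-\Pi_S-A\Pi_S$. This operator is block triangular with respect to $\T_S\oplus\T_S^\perp$, and its determinant is $\Delta_S$.

The images of the cell boundaries and of the cells with $\Delta_S=0$ have measure zero. So for almost every $\rho$ all equilibria are regular. Since $\Theta(y)-y$ is bounded, $\Theta$ has degree one, and the signs of $\Delta_S$ at these equilibria sum to $1$. If some $\Delta_S$ is negative, then the image of its cell is open, and almost every $\rho$ in that image has at least three equilibria.

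This proves (i)$\Rightarrow$(ii) in Theorem~\ref{th:unique}. It also proves (iv)$\Rightarrow$(i), because two different points cannot both attract all trajectories. The implication (iii)$\Rightarrow$(iv) is contained in Theorem~\ref{th:main}. It remains to prove (ii)$\Rightarrow$(iii).

\subsubsection*{From determinants to sufficiency}

A real square matrix $\mathsf M$ is called column sufficient if the inequalities $\zeta_j(\mathsf M\zeta)_j\le0$ for all $j$ force all these products to vanish. V\"aliaho's theorem \cite{Val} states that if $\mathsf M$ and $\mathsf M^{\mathsf T}$ are column sufficient, then for some $\kappa\ge0$ and all $\zeta$,
\[
 \sum_j[\zeta_j(\mathsf M\zeta)_j]_-\le(1+4\kappa)\sum_j[\zeta_j(\mathsf M\zeta)_j]_+ .
\]

\begin{lemma}\label{lem:val}
Suppose that for $u\in\T$ and $v\in Au+\T^\perp$ the inequalities $u_iv_i\ge0$ for all $i$ force all these products to vanish, and that the same is true for $A^{\mathsf T}$. Then \eqref{eq:K} holds for some $K$.
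\end{lemma}

\begin{proof}
Choose a reference action $o_a$ for each agent. Let $\mathsf L$ have the columns $\mathbf e_i-\mathbf e_{o_a}$, $i\in\X_a\setminus\{o_a\}$. Let $\mathsf E$ be the incidence matrix between the non-reference actions and the agents. Put
\[
 \mathsf M=\begin{pmatrix}-\mathsf L^{\mathsf T}A\mathsf L&\mathsf E\\-\mathsf E^{\mathsf T}&0\end{pmatrix}.
\]
Split vectors into non-reference and reference parts, $u=(u',u_o)$. The conditions $u\in\T$ and $v\in Au+\T^\perp$ say exactly that $\mathsf M(u',-v_o)=(-v',u_o)$. So the products $\zeta_j(\mathsf M\zeta)_j$ are the numbers $-u_iv_i$, and $\mathsf M$ is column sufficient. Up to conjugation by $\operatorname{diag}(1,-1)$, its transpose is the matrix built from $A^{\mathsf T}$. V\"aliaho's theorem applies.
\end{proof}

Assume (ii). It is invariant under transposition, so we need to verify the hypothesis of Lemma~\ref{lem:val} only for $A$. Let $u\in\T$, $v\in Au+\T^\perp$, and $u_iv_i\ge0$ for all $i$. Let $S$ consist of the actions with $u_i\neq0$, together with one action of each agent on which $u$ vanishes. Put $\delta_i=v_i/u_i\ge0$ where $u_i\ne0$, and $\delta_i=0$ elsewhere. We may assume $u\ne0$. Then $u\in\T_S$ is in the kernel of $\Pi_S(\operatorname{diag}\delta-A)$.

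Let $\mathsf E_S$ be the incidence matrix between $S$ and the agents. For any matrix $X$, an orthonormal basis adapted to $\T_S$ shows that
\[
 \det\begin{pmatrix}X_{SS}&\mathsf E_S\\-\mathsf E_S^{\mathsf T}&0\end{pmatrix}
 =c_S\det(\Pi_SX|_{\T_S}),\qquad c_S=\prod_a|S\cap\X_a| .
\]
Take $X=\operatorname{diag}\delta-A$ and expand in the $\delta_i$. Subsets missing an agent give a zero row, so
\[
 0=\sum_{S'\subseteq S}c_{S'}\,\Delta_{S'}\prod_{i\in S\setminus S'}\delta_i ,
\]
where $S'$ runs over supports. All terms are nonnegative. Hence no balanced support can be obtained from $S$ by deleting actions with $\delta_i>0$.

In particular $S$ itself is unbalanced, that is, $n_a>n':=\sum_{b\ne a}n_b$ for some agent $a$. Reducing the actions of this agent to any $n'+1$ of them gives a balanced support. So more than $n'+1$ of its actions in $S$ have $\delta_i=0$, and hence $v_i=0$. Let $S'$ consist of $n'+1$ such actions and of the actions in $S$ of the other agents. Then
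\[
 \Pi_{S'}A|_{\T_{S'}}=\begin{pmatrix}0&\mathsf B\\ *&*\end{pmatrix},
\]
where the first block belongs to the agent $a$ and all blocks have size $n'$. Since $\Delta_{S'}\ne0$, the block $\mathsf B$ is invertible. Let $\tilde u$ be the part of $u$ belonging to the other agents. As $v$ vanishes on $S'\cap\X_a$, we have $\mathsf B\tilde u=0$, so $\tilde u=0$. Then $v$ is constant on $\X_a$, and hence zero there. Thus all the products $u_iv_i$ vanish, and Theorem~\ref{th:unique} is proved. \qed

\section{Regularity of the solutions}\label{app:reg}

The map $q\mapsto r$ is bounded and has a global Lipschitz constant $L$. So the Picard iterations for \eqref{eq:model}, started from $q(0)$, converge locally uniformly to the unique solution. Extend $k$ by zero to negative times. Then $\|k(\cdot+x)-k\|_1=2x^\gamma/\Gamma(1+\gamma)$, which gives the first bound in \eqref{eq:reg}.

The iterates satisfy $|\dot q_{n+1}|\le|r(0)|k+Lk*|\dot q_n|$. Hence $|\dot q_n(t)|\le|r(0)|\,t^{\gamma-1}E_{\gamma,\gamma}(Lt^\gamma)$, and the limit is absolutely continuous with the same bound. Choose $\delta$ such that $L\int_0^\delta k\le1/2$. For $t>\delta$, integration by parts gives
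\[
 \dot q(t)=\int_0^\delta k(x)\,\dot r(t-x)\,dx+k(\delta)\,r(t-\delta)+\int_\delta^tk'(x)\,r(t-x)\,dx .
\]
So $|\dot q(t)|\le\frac12\operatorname*{ess\,sup}_{[t-\delta,t]}|\dot q|+2k(\delta)\sup|r|$. As $\dot q$ is bounded on $[\delta,2\delta]$, it is bounded on $[\delta,\infty)$. This proves the second bound in \eqref{eq:reg}.

Formula \eqref{eq:march} follows from the definition of the Caputo derivative by writing $x^{-\gamma}/\Gamma(1-\gamma)=\int_x^\infty\nu$ and changing the order of integration.

Finally, consider $\mathcal E$ in the time variables of Lemma~\ref{lem:scales}, and use $d(t,s)\le C|q(t)-q(s)|$. The region $|t-s|>1$ gives a finite contribution by the H\"older bound, since $\gamma<1/2$. In the region $|t-s|\le1$, bound the increment of $q$ by the integral of $|\dot q|$. Fubini's theorem bounds this contribution by
\[
 C\int_0^1x^{-1/2}\,dx\int_0^\infty\frac{|\dot q(t)|}{(1+t)^2}\,dt<\infty .
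\]
Only the finiteness of $\mathcal E$ is used in Lemma~\ref{lem:scales}, so the constants of this appendix do not enter \eqref{eq:scales}.

\end{document}
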